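# Sharp minimax design and estimation for current status censoring with a second inspection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under current status censoring each subject is inspected once. Suppose instead that the experimenter may schedule a fixed number $K\ge2$ of inspections for each of $n$ subjects. The lifetime is supported on $[0,1]$ and its density belongs to a Sobolev class of order $\gamma\ge1$. Near a positive pivot density we find the exact asymptotic minimax integrated squared risk, minimized over all estimators and all schedules, including sequential ones. The rate is $n^{-\gamma/(\gamma+1)}$ for the density and $n^{-1}\ln^2n$ for the distribution function. The two optima are incompatible: asymptotically the two efficiencies sum to at most one, and every split is attainable. Each optimum is attained by a two-stage procedure that knows neither the density nor its smoothness. A one-stage schedule can attain the optimal density rate for at most countably many $\gamma$.

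**Keywords and phrases:** Adaptation, coefficient of difficulty, interval censoring, optimal design, sharp minimax.

## 1. Introduction

We consider estimation of the density $f$ and the cumulative distribution function (cdf) $F$ of a lifetime $X$ under the mean integrated squared error (MISE). Under current status censoring (CSC) a subject is inspected at one time $Z$, and only the status $I(X\le Z)$ is recorded. Efromovich [7,8] found the sharp minimax constants for this model and proposed adaptive estimators attaining them. Three conclusions of [8] motivate the present paper.

1. A density with $\gamma$ derivatives is estimated at the rate $n^{-2\gamma/(2\gamma+3)}$, that of a trivariate density.
2. One procedure serves both estimands. The derivative of the efficient cdf estimator is an efficient density estimator, and both risks depend on the monitoring density $f^Z$ through the same coefficient of difficulty $\int F(1-F)/f^Z$.
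3. The smoothness need not be known when the data are collected.

Which of these conclusions survive if the experimenter may return to a subject, at times of his or her own choosing? We show that none does, and we find the exact statements that replace them.

The literature on repeated inspections mostly treats the law of the inspection times as given. When two inspections can be arbitrarily close, the pointwise rate for the cdf improves from $n^{-1/3}$ to $(n\ln n)^{-1/3}$, see [3,12]. Series estimation is studied in [4]. Sharp minimax estimation for a given law of two inspection times is listed in [8] as open. Our problem is different, because the law is optimized and its gaps shrink with $n$. Optimal choice of a single monitoring time for estimating smooth functionals is studied in [15].

The closest results come from estimation under communication constraints, where each subject answers an arbitrary question with finitely many answers. There the density rate $n^{-2\gamma/(2\gamma+2)}$ is known [2,13], and adaptation up to logarithmic factors is obtained in [1]. The bound on the trace of Fisher information in [2] underlies our lower bound for the cdf. For discrete distributions, [5] uses an interactive scheme to show that the local risk is governed by the half-norm, whose continuous analog is our coefficient of difficulty. Under local privacy the cdf rate $n^{-1}\ln^2n$ is established in [17], and a factor $\pi^{-2}\ln^2n$ is familiar from private counting [14].

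Thus our rates have precedents. To the best of our knowledge the sharp constants, the optimal schedules, the exact trade-off between the two estimands, and the results on sharp adaptation are new. Among standard tools we use Pinsker's filter [19], the local minimax approach [10], the van Trees argument [9], design duality in the spirit of [16], blockwise shrinkage [6], and medians of independent estimates [18].

Section 2 presents lower bounds. The cdf and the density are estimated in Sections 3 and 4. Section 5 examines the optimal gap in two examples. Proofs are in Section 6, and open problems in Section 7.

We end with notation. Set $s:=\lceil\ln n\rceil$, $N:=(K-1)n$, $\varphi_j(x):=2^{1/2}\cos(\pi jx)$ and $\psi_j(x):=2^{1/2}\sin(\pi jx)$. The inner product and norm of $L_2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. With $\zeta_j:=\langle f,\varphi_j\rangle$,
$$f=1+\sum_{j\ge1}\zeta_j\varphi_j,\qquad F(x)=x+\sum_{j\ge1}\frac{\zeta_j}{\pi j}\psi_j(x).\tag{1.1}$$
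For real $r$ set $|h|_r^2:=\sum_{j\ge1}(\pi j)^{2r}\langle h,\varphi_j\rangle^2$. The smoothness of the cdf is $\alpha$, and $\gamma:=\alpha-1$. The index $\beta$ is $0$ for the cdf and $1$ for the density.

## 2. Lower Bound

For the $l$th subject the experimenter chooses times $Z_{l1}\le\dots\le Z_{lK}$ in $[0,1]$ and observes the statuses $I(X_l\le Z_{lk})$. Equivalently, one learns which of $K+1$ *cells* contains $X_l$. The $K-1$ cells between successive inspections are called *inner*.

A *design* may use external randomization and all data on subjects $1,\dots,l-1$. It is *one-stage* if it uses no statuses. Rescheduling a subject's later inspections after seeing an earlier one adds nothing, because a status equal to 1 stays equal to 1.

**Assumption 1.** *The lifetimes are independent with density $f$ on $[0,1]$. The integer $K\ge2$ and the real numbers $\alpha\ge2$ and $Q>0$ are fixed. The pivot $f_0$ is a continuous positive density on $[0,1]$ with $|f_0|_\gamma<\infty$.*

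Introduce a global and a local class of densities,
$$\mathcal F:=\{f:\ |f-f_0|_\gamma^2\le Q\},\qquad \mathcal F_n:=\{f\in\mathcal F:\ \|f-f_0\|_\infty\le1/s\}.\tag{2.1}$$
For $f_0\equiv1$ the first is the usual Sobolev class. The coefficient of difficulty is now
$$d(f):=\Big(\int_0^1f^{1/2}(x)\,dx\Big)^2.\tag{2.2}$$

One more constant is needed. For $t>0$ let
$$H_t(\omega):=\frac{4\sin^2(\omega t/2)}{\pi t\omega^2}$$
be the Fejér probability density on $(0,\infty)$. For a probability law $\nu$ on $(0,\infty)$ set $H_\nu:=\int H_t\,\nu(dt)$, and define
$$A_\gamma:=\min_\nu\int_0^1\frac{(1-\omega^\gamma)^2}{H_\nu(\omega)}\,d\omega.\tag{2.3}$$
This is a convex problem, and its solution is the optimal law of the rescaled gap between inspections. The Cauchy–Schwarz inequality gives $A_\gamma\ge(\gamma/\alpha)^2$.

The two benchmark risks are
$$R_0(d):=\frac{d\,\ln^2n}{4\pi^2\alpha^2N},\qquad R_1(d):=\alpha\,Q^{1/\alpha}\Big(\frac{A_\gamma\,d}{\pi^2\gamma N}\Big)^{\gamma/\alpha}.\tag{2.4}$$
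For a design and estimators $\tilde F,\tilde f$ based on it, define the efficiencies
$$e_0:=\frac{R_0(d(f_0))}{\sup_{f\in\mathcal F_n}\mathbb E_f\|\tilde F-F\|^2},\qquad e_1:=\Big[\frac{R_1(d(f_0))}{\sup_{f\in\mathcal F_n}\mathbb E_f\|\tilde f-f\|^2}\Big]^{\alpha/\gamma}.\tag{2.5}$$
The exponent puts both on the scale of sample size.

**Theorem 2.1 (Joint Lower Bound).** *Let Assumption 1 hold. For any sequence of designs and estimators, which may know $f_0$, $\alpha$ and $Q$,*
$$e_0+e_1\le1+o(1).\tag{2.6}$$
*In particular, the maximal MISE over $\mathcal F_n$ is at least $R_\beta(d(f_0))(1+o(1))$ for $\beta=0,1$.*

We will see that each benchmark is attainable. Then (2.6) says that a design efficient for one estimand loses even the optimal rate for the other, whatever estimator is used.

**Theorem 2.2 (No One-Stage Adaptation).** *Consider $M$ classes satisfying Assumption 1, with distinct smoothness parameters $\alpha_1,\dots,\alpha_M$, and a sequence of one-stage designs. Even if the density estimator may depend on the class, the corresponding efficiencies satisfy*
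$$\sum_{i=1}^Me_1(\alpha_i)\le1+o(1).$$
*Hence such a sequence permits the rate $n^{-\gamma/\alpha}$ for at most countably many $\alpha$.*

## 3. CDF Estimator

We first describe a family of schedules with an unbiased Fourier estimator, and then a data-driven choice within the family. Throughout, $n$ is sufficiently large.

Let $\langle y\rangle\in[0,1]$ be the distance from a real $y$ to the nearest even integer. A *scheme* $(g,\mu)$ consists of a density $g$ on $[0,1]$, bounded away from zero, and a law $\mu$ of the gap. For each subject draw independently $\tau\sim\mu$ and $U$ with density $g(|u|)/2$ on $[-1,1]$. Inspect the subject at the times
$$\langle U+k\tau\rangle,\qquad k=0,\dots,K-1.$$
Thus the inspections are equally spaced, with reflection at $0$ and $1$.

For $1\le k\le K-1$ let $Y_k$ be the number of $y\in(U+(k-1)\tau,\,U+k\tau]$ with $\langle y\rangle=X$. As a function of $X\in(0,1)$ this count changes only at inspection times, so it is almost surely determined by the statuses. Set
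$$T_j:=\frac1{g(|U|)}\sum_{k=1}^{K-1}Y_k\,\varphi_j\big(U+(k-\tfrac12)\tau\big),$$
$$m_j(\tau):=\frac{2\sin(\pi j\tau/2)}{\pi j},\qquad \mathcal I_j(\mu):=\int\frac{m_j^2(\tau)}{\tau}\,\mu(d\tau).$$
If $\mathcal I_j(\mu)>0$, the Fourier estimator based on $n'$ subjects is
$$\hat\zeta_j:=\frac1{(K-1)n'\,\mathcal I_j(\mu)}\sum_{l=1}^{n'}\frac{m_j(\tau_l)}{\tau_l}\,T_{jl}.\tag{3.1}$$

**Lemma 3.1.** *Let Assumption 1 hold, $f\in\mathcal F$, and let $\mu$ be supported on $(0,\bar\tau]$ with $K\bar\tau\le1$. Then $\mathbb E\hat\zeta_j=\zeta_j$ and*
$$\mathbb V(\hat\zeta_j)\le\frac1{(K-1)n'\mathcal I_j(\mu)}\Big[\int_0^1\frac fg+\Big|\int_0^1\frac{f(u)}{g(u)}\cos(2\pi ju)\,du\Big|+\frac{C\bar\tau^{1/2}}{\inf g}\Big].\tag{3.2}$$
*If $g\equiv1$, then for any finite sequence $v_j$*
$$\mathbb V\Big(\sum_jv_j\hat\zeta_j\Big)\le\frac C{n'}\sum_j\frac{v_j^2}{\mathcal I_j(\mu)}.\tag{3.3}$$
*The constant $C$ depends only on $K$ and $\mathcal F$.*

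Since $\sum_{j\ge1}m_j^2(\tau)=\tau-\tau^2/2$, we have
$$\sum_{j\ge1}\mathcal I_j(\mu)\le1.\tag{3.4}$$
So the gap law distributes one unit of information among the frequencies. The following procedure learns where that unit is needed. We define it for both values of $\beta$.

*Stage 1.* Let $\mu_0$ be the law under which $\ln\tau$ is uniform and $\tau$ ranges over $\mathcal T:=[n^{-1},s^{-1/2}]$. Apply the scheme $(1,\mu_0)$ to $2s^2$ groups of $\lfloor n/s^3\rfloor$ subjects. Let $\check\zeta_j^{(i)}$ be the estimate (3.1) from group $i$. Set
$$\bar f:=\max\Big(s^{-1/4},\ 1+\sum_{j=1}^s\operatorname{med}_i(\check\zeta_j^{(i)})\,\varphi_j\Big),\qquad \hat d:=d(\bar f),\qquad \hat g:=(\bar f/\hat d)^{1/2}.$$

Introduce blocks $B_k:=\{j:\ j_{k-1}<j\le j_k\}$, where $j_0:=\lceil e^{\sqrt s}\rceil$ and $j_k:=\lceil(1+1/s)j_{k-1}\rceil$. Stop at the first $j_k\ge n^{1/3}$. Estimate $\Theta_k:=\sum_{j\in B_k}\zeta_j^2$ by
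$$\hat\Theta_k:=\operatorname{med}_{i\le s^2}\sum_{j\in B_k}\check\zeta_j^{(2i-1)}\check\zeta_j^{(2i)}.$$

For a law $\mu$ on $\mathcal T$ and weights $w_k\in\{0\}\cup[1/s,1]$, set $v_k(\mu):=\hat dN^{-1}\sum_{j\in B_k}1/\mathcal I_j(\mu)$ and
$$\hat{\mathcal R}_\beta(\mu,w):=\frac{2\hat d}N\sum_{j=1}^{j_0}\frac{(\pi j)^{2\beta-2}}{\mathcal I_j(\mu)}+\sum_k(\pi j_{k-1})^{2\beta-2}\big[w_k^2v_k(\mu)+(1-w_k)^2\hat\Theta_k\big],\tag{3.5}$$
with $0\cdot\infty=0$. Let $(\hat\mu,\hat w)$ be a measurable choice within $1/n$ of the infimum of (3.5).

*Stage 2.* Apply the scheme $(\hat g,\hat\mu)$ to the remaining subjects, compute (3.1) from them, and set
$$\tilde f_\beta:=1+\sum_{j=1}^{j_0}\hat\zeta_j\varphi_j+\sum_k\hat w_k\sum_{j\in B_k}\hat\zeta_j\varphi_j.\tag{3.6}$$

The cdf estimator $\hat F(x)$ is $\int_0^x\tilde f_0(u)du$ truncated to $[0,1]$. It does not use $f_0$, $\alpha$ or $Q$.

**Theorem 3.1 (Upper Bound for the CDF).** *Let Assumption 1 hold. Then*
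$$\sup_{f\in\mathcal F}\ \mathbb E_f\|\hat F-F\|^2\big/R_0(d(f))\le1+o(1).$$

A scheduled second inspection therefore removes the ill-posedness of cdf estimation up to the factor $\ln^2n$. Smoothness no longer affects the rate and enters only through the factor $\alpha^{-2}$. The proof shows that an optimal oracle takes $g\propto f^{1/2}$ and spreads $\ln\tau$ uniformly over the scales from about $n^{-1/(2\alpha)}$ to about 1.

## 4. Density Estimation

Run the procedure with $\beta=1$, and let $\hat f$ be $\tilde f_1$ truncated to $[0,n]$.

**Theorem 4.1 (Upper Bound for the Density).** *Let Assumption 1 hold. Then*
$$\sup_{f\in\mathcal F}\ \mathbb E_f\|\hat f-f\|^2\big/R_1(d(f))\le1+o(1).$$

**Corollary 4.1 (Minimax Risks and Trade-Off).** *Let Assumption 1 hold. The minimax MISE over $\mathcal F_n$, minimized over designs, is $R_\beta(d(f_0))(1+o(1))$ for $\beta=0,1$. For every $\lambda\in[0,1]$ there is a two-stage procedure, not using $f_0$, $\alpha$ or $Q$, with $(e_0,e_1)\to(\lambda,1-\lambda)$.*

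Let us comment on these results. The density rate $n^{-2\gamma/(2\gamma+2)}$ is that of a bivariate density. The second inspection lowers the effective dimension from three to two, and no fixed number of further inspections lowers it again. A subject inspected $K$ times is asymptotically worth exactly $K-1$ subjects inspected twice. By Theorems 2.2 and 4.1, two stages are necessary and sufficient for adaptive density estimation.

**Remark 4.1.** For the density, an optimal oracle again takes $g\propto f^{1/2}$. It uses the weights $(1-(\pi j/W)^\gamma)_+$ and the gap $t/W$, where the law of $t$ nearly minimizes (2.3) and
$$W^{2\alpha}=\frac{\pi^2\gamma QN}{A_\gamma\,d(f)}.\tag{4.1}$$
The density thus needs almost all gaps at one scale, while the cdf needs only a vanishing fraction of them at any one scale. This explains (2.6).

## 5. Examples

Should the experimenter always return after the same delay? The answer depends on the smoothness.

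**Proposition 5.1.** *(i) For $\gamma=2$ the minimum in (2.3) is attained by a point mass at $t=2\pi y$ with $0.745<y<0.75$.*

*(ii) For $\gamma=1$ no point mass attains the minimum.*

For twice differentiable densities, then, a constant delay is optimal. It is about three quarters of the shortest wavelength $2\pi/W$ that the estimator retains. Summing the series (6.12) gives $A_2\approx0.509$, so the minimax MISE is approximately
$$0.26\,Q^{1/3}\big[d(f_0)/((K-1)n)\big]^{2/3}.$$
The corresponding rate is $n^{-4/7}$ for one inspection [8,11] and $n^{-4/5}$ for direct observations. For once differentiable densities, the proof shows that the best constant delay is improved by occasionally waiting much longer.

## 6. Proofs

Below $C$ and $c$ are generic positive constants that do not depend on $n$, on the design, or on $f\in\mathcal F$.

We begin with the dual form of (2.3). Let $\mathcal B$ be the set of nonnegative smooth functions with compact support in $(0,1)$. For $b\in\mathcal B$ set
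$$x_b:=\int b(\omega)(1-\omega^\gamma)d\omega,\qquad y_b:=\int b(\omega)\omega^\gamma d\omega,\qquad \Phi_b:=\sup_{t>0}\int b^2H_t.$$

**Lemma 6.1.** *The minimum in (2.3) is attained, and $A_\gamma=\sup_{b\in\mathcal B\setminus\{0\}}x_b^2/\Phi_b$.*

**Proof of Lemma 6.1.** Put $H_0=H_\infty=0$. Since $H_t(\omega)\le\min(t/\pi,\,4/(\pi t\omega^2))$, the map $t\mapsto\int b^2H_t$ is continuous on $[0,\infty]$. Hence
$$L(\nu,b):=2x_b-\int b^2H_\nu$$
is affine and continuous on the compact convex set of laws on $[0,\infty]$. It is concave and sup-norm continuous on the convex set $\mathcal B$. Under these conditions Sion's theorem [20] gives
$$\min_\nu\sup_bL=\sup_b\min_\nu L=\sup_b\,(2x_b-\Phi_b).$$

Completing the square, and approximating $(1-\omega^\gamma)/(H_\nu+\delta)$ by elements of $\mathcal B$ as $\delta\downarrow0$, shows that $\sup_bL(\nu,b)$ is the integral in (2.3). A minimizer has no mass at $0$ or $\infty$, since removing that mass and renormalizing would decrease the integral. Optimizing over multiples of $b$ finishes the proof. ∎

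Set $J:=n^{1/(2\alpha)}$. Call an inner cell *tuned* if its length $\tau$ satisfies $s^{-1/2}\le\tau J\le s^{1/2}$.

**Lemma 6.2.** *Let Assumption 1 hold, and fix $q>0$ and $\delta>0$. There is a sequence of priors on densities with the following property. For any design, let $p_n$ be the expected fraction of tuned cells among the $N$ inner cells when $f$ is drawn from the prior. Then for all large $n$ and all estimators:*

*(a) $e_0\le1-p_n+\delta$;*

*(b) if $p_n\le q$, then $e_1\le q+\delta$.*

**Proof of Lemma 6.2.** Fix a small $\epsilon>0$. Constants in this proof may depend on $\epsilon$ and $q$. Choose the following three objects.

- A cosine polynomial $a$ with $a(0)=a(1)=0$, $a^4\le f_0$ and $d_a:=(\int a^2)^2\ge(1-\epsilon)d(f_0)$. It exists by the Weierstrass theorem.
- A function $b\in\mathcal B$ with $x_b^2/\Phi_b\ge(1-\epsilon)A_\gamma$.
- Independent variables $\eta_j$ with a common symmetric $C^1$ density supported on a compact interval, with unit variance and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal law will do.

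Set
$$V:=\frac{d_a\,x_b^2\,W^2}{\pi^2\Phi_b\,qN},\qquad S:=\frac{(1-\epsilon)Q}{(1+\epsilon)W^{2\gamma}},\tag{6.1}$$
where in this proof $W$ is defined by $V/S=x_b/y_b$. Then $W$ is a constant multiple of $J$. Write $b_j:=b(\pi j/W)$.

*Step 1. The prior.* We use two frequency bands,
$$\mathcal J_0:=\{j:\ s\le j\le J/s\},\qquad \mathcal J_1:=\{j:\ b_j>0\},$$
which are disjoint for large $n$. Define
$$h_j:=a^2\varphi_j,\qquad\sigma_j^2:=\frac{js}{\epsilon n}\qquad(j\in\mathcal J_0),$$
$$h_j:=a\varphi_j,\qquad\sigma_j^2:=\frac{(1-\epsilon)Q\,b_j(\pi j)^{-\gamma}}{d_a^{1/2}\sum_ib_i(\pi i)^\gamma}\qquad(j\in\mathcal J_1).$$
On $\mathcal J_1$ we have $cJ\le j\le CJ$ and $\sigma_j^2\le CJ/n$. Let $\xi_j:=\sigma_j\eta_j$ and $f_\xi:=f_0+\sum_j\xi_jh_j$. The vector $\xi$ ranges over a box.

If $a$ has degree $\ell$, then for $j>\ell$
$$a\varphi_j=\sum_{|i|\le\ell}a_i\varphi_{j+i},\tag{6.2}$$
with coefficients not depending on $j$. The same holds for $a^2$ with $2\ell$ in place of $\ell$. Thus, for large $n$, $\int h_j=0$ and $\int a^2\varphi_j^2=d_a^{1/2}$ on both bands.

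On the whole box, $\|f_\xi-f_0\|_\infty\le C\sum_j\sigma_j\le CJ^{3/2}n^{-1/2}\le Cn^{-1/8}$. Hence $f_\xi$ is a density and $f_\xi/f_0\to1$ uniformly.

By (6.2), the squared $|\cdot|_r$-norms of the two components of $f_\xi-f_0$ are at most
$$\frac{Cs}n\sum_{j\le J/s}j^{2r+1}\qquad\text{and}\qquad\frac{CJ^{2r+2}}n.\tag{6.3}$$
Taking $r=-1$ and $r=0$ gives $\|F_\xi-F_0\|^2\le CR_0$ and $\|f_\xi-f_0\|^2\le CR_1$ on the box, where $R_\beta=R_\beta(d(f_0))$.

For $r=\gamma$ the first bound in (6.3) is $o(1)$. By (6.2), the $|\cdot|_\gamma$-norm of the second component is $\|a\sum_{\mathcal J_1}(\pi j)^\gamma\xi_j\varphi_j\|+O(1/J)$. The square of the last norm is a banded quadratic form in $O(J)$ independent centered variables of size $O(J^{-1/2})$. It has mean $(1-\epsilon)Q$ and variance $O(1/J)$. Therefore $\mathbb P(f_\xi\in\mathcal F_n)\to1$.

Let $\Psi_\xi$ be $F_\xi$ or $f_\xi$ according to $\beta$. Replace an estimator by its $L_2$-projection $\tilde\Psi$ onto the compact convex set $\{\Psi_\xi\}$. This does not increase the loss on the box and bounds it by $CR_\beta$. So the maximal MISE over $\mathcal F_n$ is at least the Bayes risk of $\tilde\Psi$ minus $o(R_\beta)$.

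*Step 2. The information inequality.* Up to a factor free of $\xi$, the likelihood of any design is $\prod_l\int_{D_l}f_\xi$, where $D_l$ is the cell containing $X_l$. Let $U_j$ be the derivative in $\xi_j$ of the logarithm of the joint density of $\xi$ and the data. It is the sum of the prior score and the martingale differences $\int_{D_l}h_j/\int_{D_l}f_\xi$.

Integration by parts gives $\mathbb E\{(\tilde\Psi-\Psi_\xi)U_j\}=\partial_j\Psi_\xi$, and this derivative does not depend on $\xi$. For fixed $c_j\in L_2$, apply the Cauchy–Schwarz inequality to $\mathbb E\langle\tilde\Psi-\Psi_\xi,\sum_jc_jU_j\rangle$. Orthogonality of the scores yields
$$\mathbb E\|\tilde\Psi-\Psi_\xi\|^2\ge\frac{\big(\sum_j\langle c_j,\partial_j\Psi_\xi\rangle\big)^2}{(1+\epsilon)\sum_j\|c_j\|^2\sigma_j^{-2}+\mathbb E\sum_DG(D)},\qquad G(D):=\frac{\|\sum_jc_j\int_Dh_j\|^2}{\int_Df_\xi}.\tag{6.4}$$
Here $D$ runs over all cells of positive length of all subjects.

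For the cdf take $c_j=\psi_j$ on $\mathcal J_0$. For the density take $c_j=b_ja\varphi_j$ on $\mathcal J_1$. All other $c_j$ are zero. Let $B$ be the operator $Bh:=\sum_jb_j\langle h,\varphi_j\rangle\varphi_j$. The two versions of $G$ are
$$G_0(D)=\frac{\sum_{j\in\mathcal J_0}\langle a^2\mathbf 1_D,\varphi_j\rangle^2}{\int_Df_\xi},\qquad G_1(D)=\frac{\|aB(a\mathbf 1_D)\|^2}{\int_Df_\xi}.$$

*Step 3. The contribution of a cell.* Let $D$ have length $\tau$. The $j$th Fourier coefficients of $a\mathbf 1_D$ and $a^2\mathbf 1_D$ are at most $C\min(\tau,1/j)$ in absolute value. Together with the Bessel inequality this gives
$$G_0(D)\le C\min\Big(\frac{\tau J}s,\ \frac1{\tau s},\ \sup_Da^2\Big),\qquad G_1(D)\le C\min\Big(\tau J,\ \frac1{\tau J},\ \sup_Da^2\Big).\tag{6.5}$$

An outer cell touches $0$ or $1$, so $\sup_Da^2\le C\tau^2$, and both of its contributions are $o(1)$ uniformly. Further, (6.5) shows that $G_0=o(1)$ on tuned cells and $G_1=o(1)$ on the other inner cells.

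We claim that, uniformly over all cells and all $\xi$,
$$G_0(D)\le1+o(1),\qquad G_1(D)\le\Phi_b+o(1).\tag{6.6}$$
The first bound follows from the Bessel inequality and $a^4\le f_0$.

For the second it suffices to consider sequences of cells with $\tau W\to t\in[0,\infty]$ and midpoints $z\to z_*\in[0,1]$. If $t\in\{0,\infty\}$ or $z_*\in\{0,1\}$, then $G_1\to0$ by (6.5). Otherwise, (6.2) and $|b_{j+i}-b_j|\le C/W$ show that the operator $aB-Ba$ has norm $O(1/W)$. Hence
$$\|aB(a\mathbf 1_D)\|=a^2(z_*)\|B\mathbf 1_D\|+o(\tau^{1/2}).$$
Now use $\int_D\varphi_j=m_j(\tau)\varphi_j(z)$ and the identity
$$m_j^2(\tau)/\tau=(\pi/W)\,H_{\tau W}(\pi j/W).\tag{6.7}$$
They give
$$\frac{\|B\mathbf 1_D\|^2}\tau=\frac\pi W\sum_jb_j^2\,H_{\tau W}(\pi j/W)\,[1+\cos(2\pi jz)]\ \longrightarrow\ \int b^2H_t.$$
Indeed, the first part is a Riemann sum, and the cosine part is $O(1/(W\sin\pi z))$ by Abel summation. Since $a^4(z_*)\le f_0(z_*)$, (6.6) follows.

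We conclude that
$$\mathbb E\sum_DG_0(D)\le N(1-p_n+o(1)),\qquad\mathbb E\sum_DG_1(D)\le N(p_n\Phi_b+o(1)).$$

*Step 4. Evaluation.* For the cdf, $\langle\psi_j,\partial_jF_\xi\rangle=\langle\varphi_j,h_j\rangle/(\pi j)=d_a^{1/2}/(\pi j)$. Also $\sum_{\mathcal J_0}1/j\sim\ln n/(2\alpha)$ and $\sum_{\mathcal J_0}\sigma_j^{-2}\le\epsilon n$. So the right side of (6.4) is at least
$$\frac{d_a\ln^2n\,(1+o(1))}{4\pi^2\alpha^2N(1-p_n+2\epsilon)}.$$
This proves (a) if $\epsilon$ is small enough.

For the density, the numerator of (6.4) is asymptotic to $d_a(W/\pi)^2(x_b+y_b)^2$. The first term of the denominator is asymptotic to $d_a(W/\pi)^2y_b^2/S$. If $p_n\le q$, the second term is at most $(1+o(1))\,d_a(W/\pi)^2x_b^2/V$. Up to a factor $1+o(1)$, the bound is therefore
$$\frac{(x_b+y_b)^2}{x_b^2/V+y_b^2/S}=V+S,$$
where we used $V/S=x_b/y_b$.

The sum $V+S$ is at least its minimum over all $W>0$. By (6.1), that minimum is $R_1$ with $(d,A_\gamma,Q,N)$ replaced by
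$$\big(d_a,\ x_b^2/\Phi_b,\ (1-\epsilon)Q/(1+\epsilon),\ qN\big).$$
This proves (b) if $\epsilon$ is small enough. ∎

**Proof of Theorem 2.1.** Consider a subsequence along which $e_\beta\to e_\beta^*\in[0,\infty]$ for $\beta=0,1$. Part (a) gives $e_0^*\le1$. Apply Lemma 6.2 with $q=1-e_0^*+2\delta$. By (a), eventually $p_n\le q$. Then (b) gives $e_1^*\le1-e_0^*+3\delta$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 2.2.** For a one-stage design, $p_n=p_n(\alpha_i)$ does not depend on the prior. For large $n$ no cell is tuned for two different $\alpha_i$, so $\sum_ip_n(\alpha_i)\le1$. Along any subsequence with $p_n(\alpha_i)\to p_i$ for all $i$, part (b) with $q=p_i+\delta$ gives $\limsup e_1(\alpha_i)\le p_i+2\delta$. This proves the inequality.

Consequently all finite sums of the numbers $\liminf_ne_1(\alpha)$ are at most one. Only countably many of these numbers can be positive. ∎

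**Proof of Lemma 3.1.** Extend $f$ and $g$ to even functions of period 2. Since $|f|_1\le C$, the density is bounded and $|f(u)-f(v)|\le C|u-v|^{1/2}$.

The solutions of $\langle y\rangle=X$ are $\pm X+2\mathbb Z$. Integrating over $U$ gives
$$\mathbb E\{T_j\mid X,\tau\}=\frac{K-1}2\sum_{y=\pm X}\int_{y-\tau/2}^{y+\tau/2}\varphi_j(v)\,dv=(K-1)\,m_j(\tau)\,\varphi_j(X).$$
Thus $\hat\zeta_j$ is unbiased.

We always have $\sum_kY_k\le2$ and $\mathbb E\{Y_k\mid U,\tau\}\le\tau f(U)+C\tau^{3/2}$. Outside a set of values of $U$ of length at most $2K\tau$, the interval $(U,U+(K-1)\tau]$ contains no integer. In that case the $Y_k$ are indicators of disjoint events. Hence
$$\mathbb E\{T_j^2\mid\tau\}\le\frac\tau2\sum_{k=1}^{K-1}\int_{-1}^1\frac{f(u)}{g(u)}\,\varphi_j^2\big(u+(k-\tfrac12)\tau\big)\,du+\frac{C\tau^{3/2}}{\inf g}.$$
Use $\varphi_j^2(v)=1+\cos(2\pi jv)$ and the evenness of $f/g$. Multiplying by $m_j^2/\tau^2$ and integrating over $\mu$ gives (3.2).

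For (3.3) let $P_\tau:=\sum_jv_jm_j(\tau)\varphi_j/(\tau\mathcal I_j)$ and $M_k:=U+(k-\frac12)\tau$. If $g\equiv1$, then $M_k$ is uniform modulo 2, and
$$\mathbb E\Big\{\Big[\sum_kY_kP_\tau(M_k)\Big]^2\,\Big|\,\tau\Big\}\le2\sum_k\mathbb E\{Y_kP_\tau^2(M_k)\mid\tau\}\le C\tau\|P_\tau\|^2.$$
The integral of $\tau\|P_\tau\|^2$ over $\mu$ is $\sum_jv_j^2/\mathcal I_j$. ∎

We will use the following formula. If $\ln\tau$ is uniform and $\tau$ ranges over $[t_1,t_2]$, then
$$\mathcal I_j=\frac1{j\ln(t_2/t_1)}\int_{\pi jt_1}^{\pi jt_2}H_1(\omega)\,d\omega.\tag{6.8}$$
In particular, $\mathcal I_j(\mu_0)\ge c/(js^{3/2})$ for $j\le2n^{1/3}$.

Let $\mathcal R_\beta$ denote (3.5) with $\Theta_k$ in place of $\hat\Theta_k$.

**Lemma 6.3.** *Let Assumption 1 hold. Uniformly over $f\in\mathcal F$, there is a Stage 1 event of probability $1-o(n^{-3})$ on which $\hat d=d(f)(1+o(1))$ and the conditional MISE of the estimator is at most*
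$$(1+o(1))\inf_{\mu,w}\mathcal R_\beta(\mu,w)+o(R_\beta).\tag{6.9}$$

**Proof of Lemma 6.3.** Note that $c\le1/\|f\|_\infty\le d(f)\le1$.

By the Chebyshev and Hoeffding inequalities, the median of at least $s^2$ independent copies of a variable is within two standard deviations of its mean with probability at least $1-e^{-s^2/8}$. Stage 1 uses $O(s^2)$ medians. We work on the event that all of them have this accuracy.

*The Stage 2 variances.* By (3.3), $\mathbb V(\check\zeta_j^{(i)})\le Cs^5j/n$. Also $\sum_{j>s}|\zeta_j|\le Cs^{-1/2}$. So $\|\bar f-f\|_\infty\le Cs^{-1/4}$. Since $\bar f\ge s^{-1/4}$, it follows that
$$|\hat d-d(f)|\le Cs^{-1/8},\qquad\inf\hat g\ge cs^{-1/8},\qquad\|f/\hat g-(d(f)f)^{1/2}\|_\infty\le Cs^{-1/8}.$$

The function $f^{1/2}$ is Hölder of order $1/4$, so its Fourier coefficients are $O(j^{-1/4})$. Stage 2 has $n(1-o(1))$ subjects and $\bar\tau=s^{-1/2}$. Hence (3.2) bounds the conditional variance of $\hat\zeta_j$ by $(1+o(1))\hat d/(N\mathcal I_j(\hat\mu))$ for $j>j_0$, and by twice this quantity for $j\le j_0$.

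By (1.1) and the Parseval identity, the conditional MISE is at most
$$(1+o(1))\,\mathcal R_\beta(\hat\mu,\hat w)+Cn^{-2(\alpha-\beta)/3}.$$
The last term accounts for frequencies beyond the final block, and it is $o(R_\beta)$.

*Accuracy of $\hat\Theta_k$.* By (3.3), the covariance matrix of $(\check\zeta_j^{(i)})_{j\in B_k}$ has operator norm at most $\kappa_k:=Cs^5j_k/n$. Each cross-product in $\hat\Theta_k$ therefore has mean $\Theta_k$ and variance at most $2\kappa_k\Theta_k+j_k\kappa_k^2$.

On the other hand, (3.4) and the Cauchy–Schwarz inequality give, for every $\mu$,
$$v_k(\mu)\ge u_k:=\hat d\,|B_k|^2/N\ge cj_k^2/(s^2n).$$
Consequently
$$|\hat\Theta_k-\Theta_k|\le\epsilon_n\big[(\Theta_ku_k)^{1/2}+u_k\big],\qquad\epsilon_n:=Cs^7j_0^{-1/2}=o(s^{-2}).\tag{6.10}$$

*Comparison with a competitor.* For any $(\mu,w)$ with finite criterion,
$$\mathcal R_\beta(\hat\mu,\hat w)-\mathcal R_\beta(\mu,w)\le\frac1n+\sum_k(\pi j_{k-1})^{2\beta-2}\big[(1-\hat w_k)^2-(1-w_k)^2\big](\Theta_k-\hat\Theta_k).\tag{6.11}$$
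Terms with $\hat w_k=w_k=0$ vanish. For any other $k$, let $\rho_k$ be the sum of the values of $w_k^2v_k(\mu)+(1-w_k)^2\Theta_k$ at the two procedures. One of the two weights is at least $1/s$, so $u_k\le s^2\rho_k$.

The absolute value of the square bracket in (6.11) is at most $\min(1,\rho_k/\Theta_k)$. By (6.10), its product with $|\Theta_k-\hat\Theta_k|$ is at most $2\epsilon_ns^2\rho_k$. So the right side of (6.11) is at most
$$1/n+o(1)\big[\mathcal R_\beta(\hat\mu,\hat w)+\mathcal R_\beta(\mu,w)\big].$$
Rearranging proves (6.9). ∎

Truncation bounds the loss by $n^2$, so the exceptional event contributes $o(1/n)$ to the MISE. It remains to exhibit good competitors in (6.9). The Minkowski inequality and $|f_0|_\gamma<\infty$ give, uniformly over $\mathcal F$,
$$\sum_{j>j_0}(\pi j)^{2\gamma}\zeta_j^2\le Q+o(1).$$
We also use $j_k/j_{k-1}\le1+2/s$.

**Proof of Theorem 3.1.** Take $w_k=I(j_{k-1}\le J)$. Let $\ln\tau$ be uniform with $\tau$ ranging over $[1/(sJ),s^{-1/2}]$. Set $\Lambda:=\ln(Js^{1/2})\sim\ln n/(2\alpha)$.

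By (6.8), $\mathcal I_j=(1+o(1))/(j\Lambda)$ uniformly over $j_0<j\le2J$. For $j\le j_0$ we have $\mathcal I_j\ge c\min(1,js^{-1/2})/(j\Lambda)$. Hence the first sum in $\mathcal R_0$ is $O(s^{3/2}/n)$. The terms containing $\Theta_k$ total $O(J^{-2\alpha})=O(1/n)$. The remaining terms total at most
$$(1+o(1))\frac{d(f)\Lambda}{\pi^2N}\sum_{j\le2J}\frac1j=(1+o(1))\,R_0(d(f)).\qquad∎$$

**Proof of Theorem 4.1.** Fix $\epsilon>0$. Restrict a minimizer of (2.3) to a large compact subset of $(0,\infty)$, multiply it by a factor slightly below one, and put the remaining mass at $t=1$. By dominated convergence we obtain a law $\nu$ whose integral in (2.3) is at most $(1+\epsilon)A_\gamma$. The function $H_\nu$ is continuous and positive on $[0,2]$.

Take $W$ from (4.1). Let $\mu$ be the mixture of the law of $t/W$, $t\sim\nu$, with weight $1-1/s$, and of $\mu_0$ with weight $1/s$. Set $w_k:=1-(\pi j_{k-1}/W)^\gamma$ if this number is at least $1/s$, and $w_k:=0$ otherwise.

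The first sum in $\mathcal R_1$ is at most $Cs^{5/2}j_0^2/n=o(R_1)$. For $j\in B_k$ we have $1-w_k\le(\pi j/W)^\gamma/(1-1/s)$, so the terms containing $\Theta_k$ total at most $(Q+o(1))W^{-2\gamma}$.

By (6.7), $\mathcal I_j(\mu)\ge(1-1/s)(\pi/W)H_\nu(\pi j/W)$. The remaining terms are thus bounded by a Riemann sum, and
$$\mathcal R_1(\mu,w)\le(1+\epsilon+o(1))\Big[\frac{d(f)A_\gamma W^2}{\pi^2N}+\frac Q{W^{2\gamma}}\Big]=(1+\epsilon+o(1))\,R_1(d(f)).$$
Let $\epsilon\downarrow0$. ∎

**Proof of Corollary 4.1.** Since $d(f)\to d(f_0)$ uniformly over $\mathcal F_n$, the first assertion follows from Theorems 2.1, 3.1 and 4.1. For the second, run the cdf procedure on $\lfloor\lambda n\rfloor$ subjects and, in parallel, the density procedure on the others. Then $\liminf e_0\ge\lambda$ and $\liminf e_1\ge1-\lambda$, and (2.6) forces convergence. ∎

**Proof of Proposition 5.1.** For a point mass at $t=2\pi y$, the integral in (2.3) is infinite if $y>1$. Set $z_k:=\sum_{m\ge1}m^{-2k}$. The expansion $x^2/\sin^2x=1+\sum_{k\ge1}2(2k-1)z_k(x/\pi)^{2k}$ shows that for $y\le1$ the integral is
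$$A(y)=\frac1{2y}\sum_{k\ge0}q_ky^{2k},\tag{6.12}$$
where
$$q_0=\frac{2\gamma^2}{(1+\gamma)(1+2\gamma)},\qquad q_k=\frac{4\gamma^2(2k-1)z_k}{(2k+1)(2k+1+\gamma)(2k+1+2\gamma)},\quad k\ge1.$$
This function is convex, and its derivative has the sign of
$$\sum_{k\ge1}(2k-1)q_ky^{2k}-q_0.\tag{6.13}$$

From now on $y$ is the minimizer and $t=2\pi y$. In both cases we will find $y<1$. On $[0,1]$ set
$$b(\omega):=\frac{2y(1-\omega^\gamma)}{H_t(\omega)},\qquad \Gamma(v):=\int_0^1b^2H_v.$$
Then $b(0)=1$, so $\Gamma(v)\to1$ as $v\to\infty$. Further, $\Gamma(t)=4y^2A(y)=2y\sum_kq_ky^{2k}$, and $A'(y)=0$ implies $\Gamma'(t)=0$.

If $\Gamma$ is maximal at $t$, then for every $\nu$ the Cauchy–Schwarz inequality gives
$$\int_0^1\frac{(1-\omega^\gamma)^2}{H_\nu}\ge\frac{(2yA(y))^2}{\int_0^1b^2H_\nu}\ge A(y),$$
so the point mass is optimal. If instead $\Gamma(v)>\Gamma(t)$ for some $v$, then moving a small mass to $v$ decreases the integral, because the directional derivative is $(\Gamma(t)-\Gamma(v))/(4y^2)$.

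*Case $\gamma=1$.* Here $q_0=1/3$, the coefficients decrease, and $q_1,\dots,q_4\approx0.1097,\,0.0618,\,0.0404,\,0.0284$. At the point $0.9$ the first four terms of the sum in (6.13) total more than $0.40$. Hence $y<0.9$. Bounding $q_k$ by $q_4$ for $k\ge4$ gives $\Gamma(t)<0.99$. Since $\Gamma(v)\to1$, (ii) follows.

*Case $\gamma=2$.* Here $q_0=8/15$. The numbers $(2k-1)q_k$ begin $0.2507,\,0.4948,\,0.5872,\,0.6117$ and then decrease. At the point $0.745$ the sum in (6.13) is below $0.523$. At $0.75$ its first nine terms total more than $0.5339$. Hence $0.745<y<0.75$, and the terms with $k\le5$ give $\Gamma(t)>1.125$.

With $u=\omega^2$, the product formula for the sine gives
$$\ln b^2=\sum_{k\ge1}(4z_ky^{2k}-2)\,u^k/k.\tag{6.14}$$
Only the first coefficient is positive. So $b^2$ first increases and then decreases to $b^2(1)=0$.

First let $v\le2\pi$. Integration by parts gives
$$\Gamma'(v)=-\int_0^1(b^2)'(\omega)\,\omega H_1(\omega v)\,d\omega.$$
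By the product formula, $H_1(\omega v)/H_1(\omega t)$ increases in $\omega$ if $v<t$ and decreases if $v>t$. The factor $-(b^2)'$ changes sign once, from negative to positive, and $\Gamma'(t)=0$. Therefore $\Gamma'\ge0$ on $(0,t)$ and $\Gamma'\le0$ on $(t,2\pi]$.

Now let $v\ge2\pi$. From (6.14) and $y<0.75$,
$$\ln b^2\le P(u):=1.702u-0.315u^2-0.425u^3-0.399u^4.$$
The derivative of $\ln(1+2.1u)-P(u)$ has the sign of the convex polynomial $2.1-(1+2.1u)P'(u)$. This polynomial is positive at $0$, negative at $0.40$ and positive at $0.41$. So the difference, which vanishes at $0$, has its only interior local minimum in $[0.40,0.41]$. There it is at least $\ln1.84-P(0.41)>0.005$. Thus $b^2\le1+2.1\omega^2$.

Integration by parts also gives $\int_1^\infty\omega^{-2}\cos(\omega v)\,d\omega\le-v^{-1}\sin v+4v^{-2}$. Combining the two bounds,
$$\Gamma(v)\le1+\frac2{\pi v}\Big[1.1-3.1\,\frac{\sin v}v+\frac4{v^2}\Big].$$
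The right side is below $1.122$ on $[2\pi,3\pi]$, where $\sin v\ge0$, and below $1.1$ for $v\ge3\pi$. Hence $\Gamma$ is maximal at $t$, which proves (i). ∎

## 7. Conclusion and further research

A scheduled second inspection changes the CSC problem in kind. The cdf becomes estimable at a nearly parametric rate, the density at the bivariate rate, and the coefficient of difficulty becomes $(\int f^{1/2})^2$. In exchange, the experimenter must divide the sample between the two estimands, and needs a pilot stage for density estimation when the smoothness is unknown.

Several questions are not treated here.

(i) The results are asymptotic. The tuning sequences were chosen to simplify proofs, and a small-sample version needs a numerical study.

(ii) Problem (2.3) is solved explicitly only for $\gamma=2$. It is of interest to find all $\gamma$ for which a constant gap is optimal.

(iii) The number $K$ is fixed. Letting it grow should describe the passage from the bivariate to the univariate rate.

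(iv) Arbitrarily short gaps and error-free statuses are assumed. A minimal admissible gap, misclassification, or an unbounded lifetime would each require a separate analysis.
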